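# Exact Combinatorial Optimization with an Optimal Number of Lottery Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the worst-case number of preference queries needed to solve exactly a combinatorial problem with an unknown linear objective. The Decision Maker compares lotteries over feasible solutions by expected utility and makes no mistakes. If solutions are described by vectors in $\{0,\dots,U\}^p$, a deterministic algorithm finds an optimal one with $O(p\log(pU))$ queries for arbitrary real weights, and some instances require that many. For additive weights on arbitrary families of subsets of $n$ elements, the worst case is thus $\Theta(n\log n)$ queries. We also obtain linear decision trees of optimal order of depth for 3SUM, sorting $X+Y$ and subset sum. Only queries are counted. No polynomial running time is claimed, and the upper bound does not cover queries restricted to two single solutions.

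## Introduction

Incremental preference elicitation rests on the idea that choosing well takes fewer questions than learning the preferences of the Decision Maker (DM). Queries are asked during the search until some solution has a small enough regret (Boutilier et al. 2006). Benabbou et al. (2021a) apply this idea to matroids, where greedy search and local search reach an optimal base after polynomially many queries. They also point out that a parametric objective saves queries, and they later treat submodular objectives (Benabbou et al. 2021b). Their guarantees come from the exchange properties of matroids. This raises a basic question: how many queries does exact optimization need when the feasible set has no such structure?

The difficulty is that real weights may live on many scales. An approximation of the weights removes the clearly inferior solutions, but the remaining ones must be examined again at a finer scale. With $n$ weights, there may be about $n$ scales, each requiring about $n$ new measurements.

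The published general bounds that we know of are indeed at least quadratic. Meyer auf der Heide (1984) and Kolinek (1987) showed that polynomially many linear tests solve the knapsack and traveling salesman problems. Kane, Lovett, and Moran (2019) locate a point among $M$ hyperplanes with coefficients in $\{-1,0,1\}$ using $O(n\log n\log M)$ tests. Hopkins et al. (2020) obtain a randomized $\tilde O(n\log M)$ bound for real coefficients. Cohen-Addad et al. (2025) optimize over any family $\mathcal F$ of subsets with $O(n\log^2 n\log|\mathcal F|)$ comparisons between single solutions. For exponentially large families, all three bounds become $\tilde O(n^2)$.

We show that $O(n\log n)$ queries suffice for every family when the DM compares lotteries over solutions. This is the order of the cost of sorting the elements before running the greedy algorithm on a matroid, and it is best possible for general families. Ranking all subsets, in contrast, takes $\Omega(n^2)$ queries, since there are $2^{\Omega(n^2)}$ threshold functions. Combining elicitation with search therefore saves a factor of order $n/\log n$ over learning the whole preference order.

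At each scale, our algorithm guesses the direction of the objective from a weighted dictionary. A direction is expensive to identify only if few solutions are nearly optimal for it, in the sense of volume. The costs of all scales then form a telescoping sum. Guesses are used before they are certified, and later queries test all earlier guesses at once.

Several ingredients have classical origins. Counting faces through volumes of caps goes back to Andrews (1963) and Bárány and Larman (1988), and separating boundary points by moving them along their normals to Dudley (1974). Volume arguments with lattice dimension reduction appear in the ellipsoid method (Grötschel, Lovász, and Schrijver 1988) and in (Jiang 2021), where an oracle supplies the cutting directions. Advancing on unverified data and rewinding after an error is borrowed from interactive coding (Schulman 1992).

We first describe the model and state the main theorem. We then bound the total cost of the guesses, present the algorithm, and prove the lower bound. Three applications close the paper.

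## Integer Outcomes and Preference Elicitation

**Outcomes.** Let $p\ge 2$ and $U\ge1$ be integers. An instance is a known nonempty set $\mathcal X\subseteq\{0,\dots,U\}^p$ of outcome vectors. The utility of the DM is an unknown linear form $\lambda$ on $\mathbb R^p$, with arbitrary real coefficients. We seek an element of $\mathcal X$ maximizing $\lambda$. For instance, $\mathcal X$ may consist of the incidence vectors of the feasible sets, or of their vectors of criterion values.

**Queries.** A lottery is a probability distribution on $\mathcal X$, with real probabilities. Given two lotteries, the DM reports which has the greater expected utility, or that they are equally good. Only their means matter, so a query can also be presented as a comparison of two outcome vectors in the convex hull of $\mathcal X$.

For $S\subseteq\mathcal X$, let $V(S)$ be the linear span of $S-S=\{x-y:x,y\in S\}$. Every $g\in V(\mathcal X)$ is a positive multiple of a difference of two means. A query therefore amounts to asking for the sign of $\lambda(g)$, for any chosen $g\in V(\mathcal X)$. A strategy is a decision tree of such queries, and computation between queries is free.

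**Definition 1.** *The uncertainty set $W$ consists of the linear forms compatible with all answers received. The max regret of $x\in\mathcal X$ is*
$$MR(x,W)=\sup_{\lambda'\in W}\ \max_{y\in\mathcal X}\ \lambda'(y-x).$$

All forms in $W$ produce the same execution of a deterministic strategy. Hence a deterministic strategy that always returns an optimum ends with max regret zero.

**Theorem 1.** *For every nonempty $\mathcal X\subseteq\{0,\dots,U\}^p$, some deterministic strategy finds an optimal element for every $\lambda$ with $O(p\log(pU))$ lottery comparisons. Conversely, for all $p\ge2$ and $U\ge1$, there is an instance on which every deterministic strategy needs $\Omega(p\log(pU))$ lottery comparisons in the worst case. The implied constants are absolute.*

The two parts are Propositions 1 and 2 below.

**Ties.** It suffices to give a strategy, using at most $Q$ queries say, for forms that are injective on $\mathcal X$. Indeed, whenever $\lambda(g)=0$ for a queried $g\ne0$, replace the answer by the sign of the first nonzero coordinate of $g$. On any finite set of vectors, the resulting signs are those of
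$$\lambda_\varepsilon(g)=\lambda(g)+\sum_{j=1}^p\varepsilon^jg_j \tag{1}$$
for all small $\varepsilon>0$. Apply this to $\mathcal X-\mathcal X$ and the first $Q+1$ queries. The strategy stops within $Q$ queries and returns the unique optimum of $\lambda_\varepsilon$, which is also optimal for $\lambda$.

In the next two sections, $\lambda$ is therefore injective on $\mathcal X$. We use the parameters
$$q=10^4pU,\qquad \sigma=q^{-6},\qquad \rho=q^{-19},\qquad \gamma=q^{-44}.$$
Note that $(1+1/q)^p\le2$.

## Ellipsoids, Caps and the Price of a Guess

**Ellipsoids.** Our ellipsoids are centered at the origin and may have any dimension. An ellipsoid $E$ is the unit ball of an inner product on its span. Once $E$ is specified, $\langle\cdot,\cdot\rangle$, $|\cdot|$ and orthogonality refer to this inner product. For a linear form $\delta$, put $\|\delta\|_E=\max_{g\in E}\delta(g)$.

A *pair* $(S,E)$ consists of a nonempty set $S\subseteq\mathcal X$ and an ellipsoid $E\supseteq S-S$. A *cut* is one of the following operations, each determined by a unit vector $b$.

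- *Slice.* If the span of $E$ is larger than $V(S)$, take $b$ orthogonal to $V(S)$ and replace $E$ by $E\cap b^\perp$.
- *Squeeze.* Otherwise, suppose that some $b$ satisfies $|\langle b,y\rangle|\le q^{-3}$ for all $y\in S-S$. Replace $E$ by the ellipsoid with semi-axis $q^{-2}$ along $b$ and semi-axes $1+1/q$ orthogonal to $b$.

Both preserve $S-S\subseteq E$. For a squeeze, this follows from $q^{-2}+(1+1/q)^{-2}\le1$.

A pair is *round* if no cut applies. Writing $K=\operatorname{conv}S$, a round pair satisfies
$$q^{-3}E\subseteq K-K\subseteq E. \tag{2}$$
In particular, $E=\{0\}$ if $S$ is a singleton.

Let $E^\circ$ be the ordinary Euclidean ball of radius $pU$ in $V(\mathcal X)$. A *chain* is a sequence of pairs starting from $(\mathcal X,E^\circ)$. Each step either performs a cut or, if the pair is round, replaces $S$ by a nonempty subset.

**Lemma 1.** *A chain contains at most $2p$ cuts. If $E'$ occurs after $E$ in a chain, then $E'\subseteq2E$, and every linear form $\delta$ satisfies*
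$$\|\delta\|_E^2\le\|\delta\|_{E'}^2+\sum_b\delta(b)^2, \tag{3}$$
*where the sum is over the vectors of the cuts leading from $E$ to $E'$.*

*Proof.* For one cut, (3) follows by splitting $\delta$ into its components along $b$ and orthogonal to $b$. Summing gives the general case.

There are at most $p$ slices, since each lowers the dimension. Whenever $E$ spans $V(S)$, let $\kappa(E)$ be the covolume of the lattice $\mathbb Z^p\cap V(S)$ in the metric of $E$. An integer lattice has Euclidean covolume at least 1, so $\kappa(E^\circ)\ge q^{-p}$. Also $\kappa(E)\le1$ by Hadamard's inequality, because $S-S$ is a spanning set of lattice vectors of length at most 1.

A squeeze in dimension $d$ multiplies $\kappa$ by $q^2(1+1/q)^{1-d}\ge q$. Slices occur in blocks, each turning the ellipsoid of a round pair $(S,E)$ into $E\cap V(S')$ for some $S'\subseteq S$. The ratio $\kappa(E)/\kappa(E\cap V(S'))$ is the covolume of the projection of the lattice onto the orthogonal complement of $V(S')$. The projections of $S-S$ span that complement and have length at most 1, so the ratio is at most 1.

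Thus $\kappa$ never decreases, and there are at most $p$ squeezes. Finally, $E'\subseteq(1+1/q)^pE\subseteq2E$. □

**Caps.** Fix a round pair $(S,E)$ with $|S|\ge2$. For a unit vector $v$, define its *cap* and its *weight* by
$$C(v)=\{y\in K:\langle v,z-y\rangle\le\gamma\text{ for all }z\in K\},\qquad \pi(v)=\frac{\operatorname{vol}C(v)}{\operatorname{vol}K}.$$
Volumes are taken in the affine hull of $S$. Caps in very different directions may overlap, for instance near a vertex. Their weights nevertheless have a bounded sum.

**Lemma 2.** *There is a finite set $D$ of unit vectors, called the dictionary of the pair, with $\sum_{v\in D}\pi(v)\le2$ and the following property. For every unit vector $u$, some $v\in D$ satisfies $|u-v|\le\rho$ and $\pi(v)\ge\pi(u)$.*

*Proof.* Build $D$ greedily. Among the unit vectors at distance at least $\rho$ from all those already chosen, choose one of maximum weight. The maximum exists because $\pi$ is continuous, and the process ends by compactness. Given $u$, let $v$ be the first chosen vector with $|u-v|<\rho$. Then $u$ was available when $v$ was chosen, so $\pi(v)\ge\pi(u)$.

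The translates $C(v)+q^{-5}v$, for $v\in D$, are pairwise disjoint. Otherwise $y+q^{-5}v=y'+q^{-5}v'$ for some $v\ne v'$, $y\in C(v)$ and $y'\in C(v')$. The definition of caps then gives
$$-2\gamma\le\langle v-v',y-y'\rangle=-q^{-5}|v-v'|^2\le-q^{-43},$$
which is false.

Place the centroid of $K$ at the origin, and let $d=\dim K$. The classical centroid inclusion $-K\subseteq dK$ (Schneider 2014) and (2) give
$$q^{-5}E\subseteq q^{-2}(K-K)\subseteq q^{-2}(d+1)K\subseteq q^{-1}K.$$
All the translates therefore lie in $(1+1/q)K$, whose volume is at most $2\operatorname{vol}K$. □

**Guesses.** The *direction* of a form $\lambda'$ that is nonzero on $V(S)$ is the unit vector $u'$ such that $\lambda'=\|\lambda'\|_E\langle u',\cdot\rangle$ on $V(S)$. Let $u$ be the direction of $\lambda$. The *price* of the pair, which the algorithm does not know, is
$$k=1+\lfloor\log_q(1/\pi(u))\rfloor .$$
A *guess* is a unit vector $v$. It is *correct* if $|v-u|\le q^{-5}$. Correct or not, it selects the nonempty set
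$$S[v]=\{x\in S:\langle v,z-x\rangle\le2q^{-5}\text{ for all }z\in S\}.$$
The pair $(S[v],E)$ is not round, since $S[v]$ has width at most $2q^{-5}$ along $v$.

**Lemma 3.** *A correct guess retains the best element of $S$. Moreover, let $(S_0,E_0),\dots,(S_j,E_j)$ be round pairs on a chain, with $|S_i|\ge2$. If $S_{i+1}=S_i[v_i]$ for a correct guess $v_i$ whenever $i<j$, then their prices satisfy $k_0+\dots+k_j\le1983p$.*

*Proof.* For a correct guess, $|\langle u-v,x-y\rangle|\le q^{-5}$ for all $x,y\in S$. This proves the first statement. Let $x^*$ be the best element of $S_0$, which thus belongs to every $S_i$.

Put $m_i=\max_{x,y\in S_i}\lambda(x-y)$. By (2), $q^{-3}\|\lambda\|_{E_i}\le m_i\le\|\lambda\|_{E_i}$. Hence
$$m_{i+1}\le3q^{-5}\|\lambda\|_{E_i}\le m_i/q. \tag{4}$$
Each guess is followed by a cut, so $j\le2p$ by Lemma 1.

For a nonempty $S\subseteq\mathcal X$ of affine dimension $d$, let $\nu(S)$ be its normalized volume: $d!$ times the volume of $\operatorname{conv}S$, divided by the covolume of $\mathbb Z^p\cap V(S)$. This is a positive integer, equal to 1 for a singleton. Projecting injectively onto $d$ coordinates shows that $\nu(S)\le d!\,U^d\le q^p$. Therefore
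$$\Phi(S)=\log_q\nu(S)+44\dim S$$
lies in $[0,45p]$ and vanishes on singletons.

Set $S_i=\{x^*\}$ for $i>j$. Fix $i\le j$, and put $S'=S_{i+44}$ and $h=\dim S_i-\dim S'$. Choose $x_1,\dots,x_h\in S_i$ that extend the affine hull of $S'$ to that of $S_i$, and let
$$P_\theta=\operatorname{conv}\bigl(S'\cup\{x^*+\theta(x_l-x^*):1\le l\le h\}\bigr).$$
The polytope $P_1$ is an iterated pyramid over $\operatorname{conv}S'$. Each apex has lattice height at least 1, so $P_1$ has normalized volume at least $\nu(S')$. The polytope $P_\gamma$ is its image under an affine map of determinant $\gamma^h$.

Every generating point $y$ of $P_\gamma$ satisfies $\lambda(x^*-y)\le\gamma m_i\le\gamma\|\lambda\|_{E_i}$. For points of $S'$ this follows from (4), and for the other points from their definition. Hence $P_\gamma$ lies in the cap of the direction $u_i$ of $\lambda$ at $(S_i,E_i)$, and
$$\pi(u_i)\ge\gamma^h\,\frac{\nu(S')}{\nu(S_i)}.$$
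This gives $k_i\le1+\Phi(S_i)-\Phi(S_{i+44})$. Summing over $i\le j$ yields at most $(2p+1)+44\cdot45p\le1983p$. □

**Example 1.** Let $\mathcal X=\{0,1\}^p$. If all coefficients of $\lambda$ lie in $[1,2]$, one correct guess fixes every coordinate, at a price of order $p$. Now let the $j$th coefficient be $q^{-50j}$. Each correct guess fixes only one coordinate, so $p$ guesses are needed. However, each relevant cap contains a slab of thickness $\gamma$ along a whole facet, and each price is at most 45. The total price is $O(p)$ in both cases.

## An Interactive Elimination Algorithm

We first explain how to *measure* a sequence of vectors. Their utilities may have very different magnitudes, and we need accurate relative values on every suffix of the sequence.

**Lemma 4.** *Let $g_1,g_2,\dots\in V(\mathcal X)$ be presented one at a time. Using $O(t\log q)$ queries in total for the first $t\le q$ vectors, one can maintain the following property. For $s\le t$ and $\lambda_1,\lambda_2\in W$, put $M_i=\max_{s\le l\le t}|\lambda_i(g_l)|$. Then either $M_1=M_2=0$, or both are positive and*
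$$\left|\frac{\lambda_1(g_l)}{M_1}-\frac{\lambda_2(g_l)}{M_2}\right|\le\rho\qquad(s\le l\le t).$$

*Proof.* Ask for the sign of each new vector. Ignore it if its value is zero, and otherwise orient it so that its value is positive.

Maintain a list of indices with decreasing values. Compare the new vector with the last member of the list. Locate the ratio of the smaller value to the larger in an interval of length $\rho/q$, using $O(\log q)$ bisection queries. If the new value is at least the old one, remove the last member and repeat. Finally, append the new index. At most $2t$ ratios are located in total.

Link each removed index to the index that removed it, and each list member to its predecessor in the list. From any nonignored $l\in[s,t]$, these links lead to the first list member that is at least $s$. This member attains the maximum over $[s,t]$ for every form in $W$.

The normalized value of $g_l$ is thus a product of at most $q$ located ratios, all in $[0,1]$. Each factor varies by at most $\rho/q$ over $W$, so the product varies by at most $\rho$. □

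The algorithm maintains a working pair $(S,E)$ and a stack of *nodes*. A node stores a round pair with at least two outcomes, its dictionary $D$, an age $t$, and possibly a guess. Its *measurements* are all vectors measured since it was pushed. Using the node's own inner product, we say that:

- $v\in D$ is *possible* if some form in $W$ has a direction within $\rho$ of $v$;
- $v\in D$ is *eligible* if it is possible and $\pi(v)\ge q^{-t}$;
- the guess is *supported* if it is within $t\sigma$ of an eligible vector.

Measurements are chosen to separate distant dictionary entries. A *conflict* of a node is a triple $(v,v',c)$ with $v,v'\in D$, $|v-v'|>\sigma$ and $c\in\{0,\rho,2\rho,\dots,1\}$. Its form is $\delta=\langle v-cv',\cdot\rangle$. The coefficient $c$ accounts for the fact that answers reveal utilities only up to scale. The conflict is *open* if $|\delta(g)|\le8\rho$ for every measurement $g$ of the node. The *score* of the stack is
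$$\Psi=\sum_{\text{nodes}}q^{24t}\sum_{\text{open conflicts }(v,v',c)}\pi(v)\pi(v').$$
The effect of measuring a vector on $\Psi$ is known before the DM answers.

**Algorithm 1: The Interactive Elimination Algorithm**

```
1   stack ← empty; (S,E) ← (X,E°);
2   repeat
3   |  if the stack is empty or its top node has a guess then
4   |  |  if (S,E) is not round then perform one cut and measure its vector b;
5   |  |  else if |S| = 1 then return the element of S;
6   |  |  else push a node with pair (S,E), age 0 and no guess;
7   |  twice: measure a vector g ∈ E that minimizes the resulting score;
8   |  add 1 to the age of every node;
9   |  if some node has no supported guess then
10  |  |  let N be the lowest such node; delete all nodes above N; (S,E) ← pair of N;
11  |  |  if N has an eligible vector v then make v its guess; S ← S[v];
12  |  |  else leave N without a guess;
13  end
```

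We analyze the first $2000p$ iterations. They measure at most $6000p\le q$ vectors, so Lemma 4 applies.

At all times, the pairs on the stack and the working pair lie on one chain, which we call the *current chain*. Every cut vector following a node on this chain is a measurement of that node. By Lemma 1, all measurements of a node have length at most 2 in its metric, including those made on chains since abandoned.

**Lemma 5.** *During these iterations, the following statements hold at every node.*

*(a) Two possible vectors at distance greater than $\sigma$ occur together in an open conflict.*

*(b) The form of an open conflict satisfies $\|\delta\|_E\ge\sigma/4$, where $E$ is the working ellipsoid.*

*(c) After line 8, any two eligible vectors are within $\sigma$ of each other.*

*Proof.* (a) Let $u_1,u_2$ be directions of forms in $W$, within $\rho$ of $v,v'$ respectively. Let $M_i\le2$ be the maximum of $|\langle u_i,g\rangle|$ over the node's measurements, or 0 if there are none. By symmetry assume $M_1\le M_2$, and put $c_0=M_1/M_2$, with $c_0=0$ if both vanish.

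The conclusion of Lemma 4 is invariant under positive scaling of the forms. It gives $|\langle u_1-c_0u_2,g\rangle|\le2\rho$ for every measurement $g$ of the node. Choose an allowed coefficient $c$ within $\rho$ of $c_0$. Then $v-cv'$ is within $3\rho$ of $u_1-c_0u_2$. Since $|g|\le2$, we obtain $|\langle v-cv',g\rangle|\le8\rho$.

(b) We have $1-c\le|v-cv'|$, and hence
$$\sigma<|v-v'|\le|v-cv'|+(1-c)\le2|v-cv'|.$$
So $\delta$ has norm at least $\sigma/2$ on the node's ellipsoid. It is at most $8\rho$ in absolute value on each subsequent cut vector. By (3),
$$\|\delta\|_E^2\ge\sigma^2/4-2p(8\rho)^2\ge\sigma^2/16.$$

(c) We claim that each measurement in line 7 multiplies the score by at most $q^{-12}$. If $E=\{0\}$, the score is already zero by (b). Otherwise let $d=\dim E$, and take $g$ uniformly in $[-d^{-1/2},d^{-1/2}]^d$, in orthonormal coordinates for $E$. This cube lies in $E$.

By (b), the form of each open conflict has a coefficient of absolute value at least $\sigma/(4\sqrt d)$. Conditioning on the other coordinates of $g$ gives
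$$\Pr\bigl[\,|\delta(g)|\le8\rho\,\bigr]\le32d\rho/\sigma\le q^{-12}.$$
This holds for the conflicts of all nodes, so averaging proves the claim.

Lines 7 and 8 together therefore do not increase the score. Only a push can increase it, by at most $4(1+1/\rho)\le5q^{19}$ according to Lemma 2. Thus $\Psi\le5q^{20}$ throughout.

If two eligible vectors at age $t\ge1$ were more than $\sigma$ apart, (a) would give an open conflict contributing at least $q^{24t}q^{-2t}\ge q^{22}$ to the score. This is impossible. □

We can now establish the guarantee.

**Proposition 1.** *Algorithm 1 returns the optimal element of $\mathcal X$ within $2000p$ iterations, after $O(p\log(pU))$ queries.*

*Proof.* Consider a node with true direction $u$ and price $k$. Let $v^*\in D$ be the vector given for $u$ by Lemma 2. It is always possible, and it is eligible from age $k$ onward.

*Guesses become permanent.* Suppose that the node is still on the stack at the end of the iteration in which its age reaches $k$. It then has a supported guess, by lines 9–11. By Lemma 5(c), this guess is within $(k+1)\sigma$ of $v^*$.

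At every later age $t\ge k+1$, the vector $v^*$ supports the same guess. Thus the node is never selected again in line 10. Its guess is also correct, because $k\le2000p$ and
$$(k+1)\sigma+\rho\le q\sigma=q^{-5}.$$

*Termination.* Suppose that $2000p$ iterations finish without a return. The stack is nonempty, because at most $2p$ cuts precede the first push and the bottom node is never deleted. List its nodes from the bottom as $N_0,\dots,N_j$, stopping at the first node whose age is below its price, or at the top if there is none.

The guesses of $N_0,\dots,N_{j-1}$ are correct by the preceding step. Lemma 3 gives $k_0+\dots+k_j\le1983p$.

Each $N_i$ that has reached age $k_i$ was last selected in line 10 at an age at most $k_i$. From then on, every iteration performed a cut of the current chain, until $N_{i+1}$ was pushed or the present time was reached. Likewise, every iteration before the push of $N_0$ performed such a cut.

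Consequently, each iteration either is among the first $k_i$ in the life of some $N_i$ with $i\le j$, or performs a cut of the current chain. Lemma 1 gives $2000p\le1983p+2p$, a contradiction.

*Optimality.* When the algorithm returns, $E=\{0\}$. By Lemma 5(b), no conflict is open. By Lemma 5(a), every possible vector of a node is then within $\sigma$ of that node's $v^*$, whatever its age $t$.

Every node has a supported guess at this moment. Each guess is therefore within $(t+1)\sigma+\rho\le q^{-5}$ of the true direction. All guesses on the current chain are correct, so Lemma 3 shows that the optimum belongs to the final singleton $S$.

Finally, at most $6000p$ vectors were measured. By Lemma 4, this took $O(p\log q)=O(p\log(pU))$ queries. □

## A Matching Lower Bound

Counting the possible outputs gives only $\Omega(p)$ queries when $U=1$. To obtain the missing logarithm, we count facets instead, in the spirit of Yao and Rivest (1980). We use a theorem of Bárány and Pór (2001): for an absolute constant $c>0$ and all large $p$, there is a $p$-dimensional polytope with vertices in $\{0,1\}^p$ and at least $(cp/\log p)^{p/4}$ facets.

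**Proposition 2.** *For all $p\ge2$ and $U\ge1$, some $\mathcal X\subseteq\{0,\dots,U\}^p$ requires $\Omega(p\log(pU))$ queries from every deterministic strategy in the worst case.*

*Proof.* Suppose that $\operatorname{conv}\mathcal X$ is full-dimensional with $f$ facets, and that a strategy uses at most $Q$ queries, none with $g=0$. At most $2^Q$ of its leaves are reached by strict answers only. The forms reaching such a leaf make up an open cone, and the closures of these cones cover $\mathbb R^p$.

Let $C$ be one of these closures and $x$ the output at its leaf. Then $C$ is contained in the normal cone of $\operatorname{conv}\mathcal X$ at $x$. Any outer facet normal lying in $C$ spans an extreme ray of that normal cone, and hence of $C$. Since $C$ is defined by at most $Q$ inequalities, it has at most $2^Q$ extreme rays. Therefore $f\le4^Q$. The theorem of Bárány and Pór now gives an instance with $Q=\Omega(p\log p)$ for large $p$.

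Next, take the product of $\lfloor p/2\rfloor$ copies of $\{(i,i^2):0\le i\le\lfloor\sqrt U\rfloor\}$, adding a zero coordinate if necessary. Each point is the unique optimum of some form. Hence $3^Q\ge(\lfloor\sqrt U\rfloor+1)^{\lfloor p/2\rfloor}$, and $Q=\Omega(p\log(2U))$. The harder of the two instances proves the claim. □

## Applications

**Additive Weights on Arbitrary Families.** Applying Theorem 1 to incidence vectors gives the following result.

**Corollary 1.** *For every known nonempty family of subsets of $n\ge2$ elements with unknown real weights, $O(n\log n)$ lottery comparisons deterministically find a member of maximum total weight. Some families require $\Omega(n\log n)$ from every deterministic strategy.*

The upper bound covers matroid intersections, matchings, knapsack constraints and Hamiltonian cycles alike. For example, an optimal tour of $m$ cities is determined by $O(m^2\log m)$ queries.

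The lower bound also applies to the comparisons of single solutions studied by Cohen-Addad et al. (2025), since these are special lottery comparisons. It persists for positive weights. Indeed, after replacing each $x$ by $(x,\mathbf 1-x)$, all feasible sets have the same size, and adding a constant to all weights changes no answer.

**Multi-objective Optimization.** Benabbou et al. (2021a) test their algorithms on elements evaluated by $p$ criteria, aggregated by an unknown weighted sum. If criterion values lie in $\{0,\dots,U\}$ and feasible sets have at most $r$ elements, the outcomes lie in $\{0,\dots,rU\}^p$.

**Corollary 2.** *Under these assumptions, $O(p\log(prU))$ lottery comparisons deterministically find a feasible set of max regret zero.*

For a matroid, $r$ is the rank. The bound depends neither on the size of the ground set nor on the gap between the best and second-best solutions.

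**Linear Decision Trees.** We finally allow the sign of $\lambda(g)$ to be requested for any $g\in\mathbb R^p$, which is the usual model of linear decision trees.

**Corollary 3.** *Given $h_1,\dots,h_M\in\{-U,\dots,U\}^p$, a deterministic linear decision tree of depth $O(p\log(pMU))$ determines the signs of all $\lambda(h_i)$, including which are zero.*

*Proof.* Discard zero vectors, and let $\mathcal X$ consist of all subset sums of the $h_i$. After translation, it lies in $\{0,\dots,MU\}^p$. Algorithm 1 returns the optimum of the form $\lambda_\varepsilon$ in (1). Exactly one subset sums to this point, namely $\{i:\lambda_\varepsilon(h_i)>0\}$. We thus learn the signs of all $\lambda_\varepsilon(h_i)$.

Run the algorithm again with the opposite perturbation. The two signs obtained for $h_i$ differ exactly when $\lambda(h_i)=0$. Otherwise both equal the sign of $\lambda(h_i)$. □

Table 1 lists three consequences. They use, respectively, the $O(n^3)$ sums of three inputs, the $O(n^4)$ differences of two pairwise sums, and the $2^n$ differences between a subset sum and the target.

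| Problem | Kane, Lovett, and Moran (2019) | Corollary 3 | Known lower bound |
|---|---|---|---|
| 3SUM | $O(n\log^2n)$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| Sorting $X+Y$ | $O(n\log^2n)$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| Subset sum | $O(n^2\log n)$ | $O(n^2)$ | $\Omega(n^2)$ |

Table 1: Depth of linear decision trees on real inputs.

The lower bounds come from the classical counting arguments of Fredman (1976) and Dobkin and Lipton (1978; 1979). The trees of Kane, Lovett, and Moran use a restricted kind of test, which is sparse for the first two problems. Ours use general linear tests.

## Conclusion

When the DM has a linear utility and compares lotteries without error, exact optimization over outcomes in $\{0,\dots,U\}^p$ has deterministic worst-case query complexity $\Theta(p\log(pU))$. No exchange property is needed, and the numerical precision of the weights plays no role. The cost of identifying a direction is paid for by the volume that the search subsequently eliminates.

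Two limitations remain. First, the strategy uses dictionaries that may be exponentially large, and its constants are far too large for practice. It would be useful to reach a comparable bound in polynomial time, given an optimization oracle for $\mathcal X$. Second, lotteries allow one measurement to test many directions at once. Our proof does not show that a near-linear number of comparisons between single solutions suffices.

## References

[Andrews 1963] Andrews, G. E. 1963. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Transactions of the American Mathematical Society* 106:270–279.

[Bárány and Larman 1988] Bárány, I., and Larman, D. G. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35:274–291.

[Bárány and Pór 2001] Bárány, I., and Pór, A. 2001. On 0-1 polytopes with many facets. *Advances in Mathematics* 161:209–228.

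[Benabbou et al. 2021a] Benabbou, N.; Leroy, C.; Lust, T.; and Perny, P. 2021a. Combining preference elicitation with local search and greedy search for matroid optimization. In *Proceedings of AAAI'21*.

[Benabbou et al. 2021b] Benabbou, N.; Leroy, C.; Lust, T.; and Perny, P. 2021b. Interactive optimization of submodular functions under matroid constraints. In *Proceedings of ADT'21*, 307–322.

[Boutilier et al. 2006] Boutilier, C.; Patrascu, R.; Poupart, P.; and Schuurmans, D. 2006. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170(8–9):686–713.

[Cohen-Addad et al. 2025] Cohen-Addad, V.; d'Orsi, T.; Gupta, A.; Guruganesh, G.; Lee, E.; Paes Leme, R.; Panigrahi, D.; Pittu, M. R.; Schneider, J.; and Woodruff, D. P. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

[Dobkin and Lipton 1978] Dobkin, D., and Lipton, R. J. 1978. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. *Journal of Computer and System Sciences* 16:413–417.

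[Dobkin and Lipton 1979] Dobkin, D., and Lipton, R. J. 1979. On the complexity of computations under varying sets of primitives. *Journal of Computer and System Sciences* 18:86–91.

[Dudley 1974] Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10:227–236.

[Fredman 1976] Fredman, M. L. 1976. How good is the information theory bound in sorting? *Theoretical Computer Science* 1:355–361.

[Grötschel, Lovász, and Schrijver 1988] Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[Hopkins et al. 2020] Hopkins, M.; Kane, D.; Lovett, S.; and Mahajan, G. 2020. Point location and active learning: Learning partitions almost optimally. In *Proceedings of FOCS'20*.

[Jiang 2021] Jiang, H. 2021. Minimizing convex functions with integral minimizers. In *Proceedings of SODA'21*.

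[Kane, Lovett, and Moran 2019] Kane, D. M.; Lovett, S.; and Moran, S. 2019. Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM* 66(3).

[Kolinek 1987] Kolinek, M. 1987. A polynomial-time linear decision tree for the traveling salesman problem and other NP-complete problems. *Discrete & Computational Geometry* 2:37–48.

[Meyer auf der Heide 1984] Meyer auf der Heide, F. 1984. A polynomial linear search algorithm for the n-dimensional knapsack problem. *Journal of the ACM* 31(3):668–676.

[Schneider 2014] Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.

[Schulman 1992] Schulman, L. J. 1992. Communication on noisy channels: A coding theorem for computation. In *Proceedings of FOCS'92*.

[Yao and Rivest 1980] Yao, A. C., and Rivest, R. L. 1980. On the polyhedral decision problem. *SIAM Journal on Computing* 9(2):343–347.
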